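# Fixed-time convergence and delay resonance in the adaptive control of octonion-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Liu steer octonion-valued neural networks (OVNNs) with unbounded asynchronous delays to a target in finite time, using a linear term and a sign term with adaptive gains. We ask whether the settling time of this controller is bounded over all initial data. For globally Lipschitz activations and $C^1$ delays it is, provided the delays have no infinite chain of *stalls*. A stall is a time at which a delay has derivative one, and in a chain each stall looks back exactly at the previous one. If all stalls have the same order $k$ and the gain integrates the $m$-th power of the error, $m\ge1$, the answer is exact: all networks with the given delays converge in fixed time, from every switch-on time, if and only if there is no infinite chain or $k<m+1$. For merely continuous delays, data of size $R$ settle within $\log_{m+1}\ln R+O(1)$ delay windows, and for bounded delays the leading constant is best possible in general. For the original rule ($m=1$) and the delay $\tau_0+\sin t$, fixed-time convergence can fail precisely when $\tau_0$ is a multiple of $2\pi$.

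*Key words:* octonion-valued neural networks, adaptive control, fixed-time convergence, unbounded delay, settling time

## 1. Introduction

OVNNs were introduced by Popa [1] as an extension of complex- and quaternion-valued networks. Wang and Liu [2] studied them under unbounded asynchronous delays. Building on Liu [3], they gave a two-phase adaptive rule that drives the network to any target in finite time without knowledge of the weights. As in classical high-gain adaptation [4], the linear gain integrates the size of the error. The settling-time estimates in [2, 3] grow with the initial data.

A settling time that is bounded over all initial data is called a fixed time [5]. For delayed networks it is usually obtained from a controller designed for that purpose. Quaternion-valued memristive networks are treated in [6, 7], and hypercomplex networks in [8]. Linear systems with nilpotent matrices and unknown measurement delays are treated in [9] by act-and-wait feedback. For the two-term controller, [3, Remark 3] proposes adding a superlinear power of the state.

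We ask whether the adaptive controller of [2], left as it is, already converges in fixed time. The answer depends on the orbits of the maps $t\mapsto t-\tau_{pq}(t)$. Such orbits are known to affect the dynamics [10] and the analyticity [11] of solutions of delay equations. We know of no earlier connection with settling times. Our results, for globally Lipschitz activations, are the following.

(1) *A doubly logarithmic bound for continuous delays.* Data of size $R$ settle within $\log_{m+1}\ln R+O(1)$ delay windows. Here $m$ is the exponent in the adaptive rule, and $m=1$ in [2].

(2) *Fixed-time convergence without a superlinear term.* For $C^1$ delays with no infinite chain of stalls, the settling time is bounded. This covers constant and proportional delays, and needs no inequality between the network and control parameters.

(3) *A converse.* When all stalls have a common order $k$, an infinite chain destroys fixed-time convergence for some network exactly when $k\ge m+1$. The same construction shows that the bound in (1) is sharp. It cancels finitely many integrals by the Borsuk–Ulam theorem, an idea familiar from the Hobby–Rice theorem [12].

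Section 2 sets up the model and two lemmas. Section 3 states the theorems, Section 4 applies them to explicit delays, and Section 5 concludes. The theorems are proved in the appendices.

**Notation 1.** An octonion is written $w=\sum_{\ell=0}^7w^\ell e_\ell\in\mathbb O$, and $|w|$ is its Euclidean norm. For an interval $W$, $|W|$ is its length.

**Notation 2.** Constants, often denoted by $C$, may depend on the network, the target, the delays, the control parameters and the switch-on time. They never depend on the solution.

## 2. Problem model and preliminaries

The controller is switched on at a time $s\ge0$. For $t\ge s$ and $p=1,\dots,n$, the network is
$$
\dot w_p(t)=-d_pw_p(t)+\sum_{q=1}^na_{pq}f_q(w_q(t))+\sum_{q=1}^nb_{pq}g_q(w_q(h_{pq}(t)))+I_p+U_p(t),\tag{1}
$$
where $d_p>0$, $a_{pq},b_{pq},I_p\in\mathbb O$ and $h_{pq}(t)=t-\tau_{pq}(t)$. The following three assumptions are in force throughout.

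**Assumption 1.** The maps $f_q,g_q:\mathbb O\to\mathbb O$ are globally Lipschitz.

**Assumption 2.** The delays are continuous on $[0,\infty)$ and $0\le\tau_{pq}\le\tau$, where $h(t)=t-\tau(t)$ is continuous, nondecreasing and tends to $+\infty$.

**Assumption 3.** The weight $\mu$ is continuous and nondecreasing on $[0,\infty)$, and positive for $t>0$.

Fix a target $\hat z\in\mathbb O^n$ and numbers $\Lambda_p^\ell>0$. Put $\hat w_p=w_p-\hat z_p$ and
$$
y_p^\ell=\frac{\hat w_p^\ell}{\Lambda_p^\ell},\qquad v_p=\max_\ell|y_p^\ell|,\qquad v=\max_pv_p,\qquad M(t)=\max_{h(t)\le r\le t}v(r).
$$
For $c_1,c_2,c_3>0$ and $m\ge1$, the controller is
$$
U_p^\ell=-\operatorname{sign}(\hat w_p^\ell)\big(\kappa|\hat w_p^\ell|+\hat\kappa\big),\qquad
(\dot\kappa,\dot{\hat\kappa})=\begin{cases}(c_2\mu v^m,\,0),&M>1,\\ (c_3v,\,c_1),&0<M\le1,\\ (0,\,0),&M=0,\end{cases}\tag{2}
$$
with $\kappa(s)=\hat\kappa(s)=0$. The case $m=1$ is the rule of [2, Theorem 4]. Up to the choice of norm, $m=2$ is the rule of [3, Theorem 2].

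Initial data are continuous on $[h(s),s]$. Solutions are meant in Filippov's sense: $\operatorname{sign}0=[-1,1]$, and at $M\in\{0,1\}$ convex combinations of the adjacent rates are allowed. By the standard theory of functional differential inclusions [13] and the linear bound (4) below, solutions exist and extend to $[s,\infty)$. We do not need uniqueness.

**Definition 1.** The *settling time* $\mathcal T_s(R)$ is the supremum of the times at which $v>0$, over all solutions with $M(s)\le R$. System (1)–(2) *converges in fixed time* if $\sup_R\mathcal T_s(R)<\infty$ for every $s\ge0$.

This definition concerns settling only and does not include Lyapunov stability.

**Definition 2.** Let the delays be $C^1$.

- A time $t>0$ is a *stall* of the link $(p,q)$ if $\dot\tau_{pq}(t)=1$, that is, $\dot h_{pq}(t)=0$.
- The stall has *order* $k>1$ if $|\dot h_{pq}(t+x)|/|x|^{k-1}$ lies between two positive constants for all small $x\ne0$.
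- A *chain* is a finite or infinite sequence $(p_0,t_0),(p_1,t_1),\dots$ such that, for each $j\ge1$, $t_j$ is a stall of $(p_j,p_{j-1})$ and $h_{p_jp_{j-1}}(t_j)=t_{j-1}$.

A delay is positive at each of its stalls, since a zero would be a minimum. It is therefore bounded away from zero on its stalls in any compact subset of $(0,\infty)$. So the times of a chain increase, and in an infinite chain they tend to infinity. If every stall has an order, such a compact set contains only finitely many stalls.

Let $\hat I_p$ be the right side of (1), without $U_p$, at the constant state $\hat z$. By Assumption 1 there is $L\ge1$ such that
$$
\dot y_p^\ell=-\kappa y_p^\ell+F_p^\ell+\frac{\hat I_p^\ell-\hat\kappa\operatorname{sign}y_p^\ell}{\Lambda_p^\ell},\qquad
|F_p^\ell|\le L\max\{v,\max_qv_q\circ h_{pq}\},\qquad \frac{|\hat I_p^\ell|}{\Lambda_p^\ell}\le L.\tag{3}
$$
Put $\lambda=\max\Lambda_p^\ell$, $t_*=s+1$ and $c=\min\{c_2\mu(t_*),c_3\}$. Almost everywhere,
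$$
\dot v\le-\kappa v+L(1+M)-\hat\kappa/\lambda\quad\text{on }\{v>0\},\tag{4}
$$
$$
\dot\kappa\ge cv^m\quad\text{on }[t_*,\infty).\tag{5}
$$
Since $v\le1+v^m$, it follows that
$$
\int_{t_*}^tv\le t+\kappa(t)/c.\tag{6}
$$

We count delay windows by iterating the nondecreasing map
$$
\Theta(t)=1+\max\{t'\ge0:h(t')\le t\}.
$$
It satisfies $\Theta(t)\ge t+1$, and $h\ge t$ on $[\Theta(t)-1,\infty)$.

**Lemma 1.** Let $t_1\ge t_*$ and $B_0=1+2L^2/c$.

(a) $M(t)\le M(t_1)+B_0$ for all $t\ge t_1$.

(b) For each $A\ge1$ there is an integer $N$, independent of $t_1$ and of the solution, such that $M(t_1)\le A(1+\kappa(t_1))^2$ implies $v=0$ on $[\Theta^N(t_1),\infty)$.

*Proof.* (a) Put $\bar v(t)=\max\{1,M(t_1),\max_{[t_1,t]}v\}$, so that $M\le\bar v$. At almost every time with $\dot{\bar v}>0$ we have $\bar v=v\ge1$, and (4), (5) give
$$
\dot{\bar v}=\dot v\le(2L-\kappa)v\le\max\{2L-\kappa,0\}\,\dot\kappa/c .
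$$
The right side is nonnegative and has integral at most $2L^2/c$.

(b) Suppose that $t'\ge t_1$, $\kappa(t')\ge K\ge1$, and $M\le H$ on $[t',\infty)$ with $H\ge1$. Then (4) gives
$$
v\le He^{-K}+2LH/K\le3LH/K\quad\text{on }[t'+1,\infty),\tag{7}
$$
so $M\le3LH/K$ on $[\Theta^2(t'),\infty)$. If $K=\kappa(t_1)\ge1$, apply this twice, starting from the bound $H=(4A+B_0)K^2$ supplied by (a). We obtain
$$
M\le B:=9L^2(4A+B_0)\quad\text{on }[\Theta^4(t_1),\infty).
$$
If $\kappa(t_1)<1$, this bound follows directly from (a).

Let $r_i=\Theta^{4+2i}(t_1)$. Call the block $[r_i,r_{i+1}]$ *high* if $v\ge1$ somewhere in $[r_i+1,r_{i+1}]$, and *low* otherwise.

Since $\dot v\le2LB$, a high block contains an interval of length $1/(4LB)$ on which $v\ge1/2$. There $\kappa$ grows by at least $c2^{-m}/(4LB)$. By (7), no block with $\kappa(r_i)>3LB$ is high. So the number of high blocks is bounded by a constant.

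In a low block, $M<1$ on $[r_{i+1}-1,r_{i+1}]$. Suppose first that $M=0$ on a subset of this interval of positive measure. At almost every point of that subset, $\dot y=0$ and $F=0$, so (3) gives $|\hat I_p^\ell|\le\hat\kappa$ for all $p,\ell$. From such a point on we have $\dot v\le LM$, and Gronwall's inequality gives $v\equiv0$.

Otherwise $\hat\kappa$ grows by at least $c_1$ in the block. Once $\hat\kappa\ge3LB\lambda$, (4) gives $\dot v\le-B$ on $\{v>0\}$, so $v$ vanishes from one time unit later onward. Hence only a bounded number of blocks precede settling. ∎

**Lemma 2** (Borsuk–Ulam). Every continuous odd map from the boundary of $[-1,1]^{N+1}$ to $\mathbb R^N$ has a zero.

## 3. Main results

### 3.1. Settling time for continuous delays

**Theorem 1.** There is an integer $N_0$ such that, for all $R\ge3$,
$$
\mathcal T_s(R)\le\Theta^{N}(s+1),\qquad N=\lceil\log_{m+1}\ln R\rceil+N_0 .
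$$
If $\tau(t)\le\bar\tau$ for all $t$, then
$$
\mathcal T_s(R)\le\bar\tau\log_{m+1}\ln R+C.\tag{8}
$$

This is proved in Appendix A. When $\tau(t)\le\tau_0+\omega t$ with $0<\omega<1$, we have $\Theta(t)\le1+(t+\tau_0)/(1-\omega)$, which gives the following.

**Corollary 1.** If $\tau(t)\le\tau_0+\omega t$ with $0<\omega<1$, then $\mathcal T_s(R)\le C(\ln R)^\gamma$ for $R\ge3$, where $\gamma=\log_{m+1}\frac1{1-\omega}$.

### 3.2. Fixed-time convergence

**Theorem 2.** Let the delays be $C^1$. System (1)–(2) converges in fixed time if either

(i) there is no infinite chain, or

(ii) all stalls have the same order $k$, and $k<m+1$.

This is proved in Appendix B.

**Corollary 2.** If the delays are $C^1$ and $\dot\tau_{pq}(t)<1$ for all $p,q$ and $t>0$, then (1)–(2) converges in fixed time, for arbitrary weights and arbitrary $c_1,c_2,c_3>0$.

**Remark 1.** The adaptation is essential. Consider $\dot w=-w+w(t-1)+U$ with $U^\ell=\varphi(w^\ell)$ for any locally bounded $\varphi$. Put $A_0=1$ and $A_{i+1}=A_i+1+\sup_{|x|\le A_i+1}|\varphi(x)|$. Suppose the component $w^0$ is at least $A_{i+1}$ on one unit interval. On the next one, $\dot w^0>0$ whenever $0\le w^0\le A_i$, so $w^0\ge A_i$ there. The constant history $A_N$ therefore needs time at least $N$ to settle. Thus a superlinear term with constant gains does not by itself give a fixed time, whereas (2) does.

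### 3.3. Resonant delays

The gain $\kappa$ sees only an integral of the error, so it can overlook a tall narrow pulse. A stall of order $k$ stretches a pulse of width $\varepsilon$ into one of width $\varepsilon^{1/k}$. Pulses of width $\varepsilon$ and height $\varepsilon^{-1/(k-1)}$ keep this relation along a chain, and their $m$-th powers have bounded integrals exactly when $k\ge m+1$. This suggests the next theorem.

**Theorem 3.** Let the delays be $C^1$, let all stalls have the same order $k\ge m+1$, and let $(p_j,t_j)_{j\ge0}$ be an infinite chain. Then there are $C^1$ activations $g_q$, with all partial derivatives in $[0,2]$, such that the network
$$
\dot w_p=-w_p+\sum_{q=1}^ng_q(w_q(h_{pq}(t)))+U_p,\qquad\hat z=0,\tag{9}
$$
has $\sup_R\mathcal T_s(R)=\infty$ for every $s>\max\{0,t_0\}$ that is not a stall. For $n=1$ one may take $g_1(w)=w$.

This is proved in Appendix C. The activations satisfy the stronger hypothesis [2, Assumption 1], and they do not depend on $c_1,c_2,c_3,\mu$ or $\Lambda$. Theorems 2 and 3 together give the exact criterion.

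**Corollary 3.** Fix $C^1$ delays whose stalls all have the same order $k$. Every network (1) with these delays converges in fixed time under (2) if and only if $k<m+1$ or there is no infinite chain.

For $C^2$ delays every order is at least $2$. For such delays and the rule of [2], the criterion is simply the absence of an infinite chain.

**Theorem 4.** Consider (9) with $n=1$ and $g_1(w)=w$, and let $\mu$ grow at most exponentially. Suppose that $\tau_{11}$ is $C^1$ and $P$-periodic, that $h_{11}$ is strictly increasing, and that $\tau_{11}(t_1)=P$ at a stall $t_1$ of order $k\ge m+1$. Then, for every $s\ge0$ outside $t_1+P\mathbb Z$,
$$
\liminf_{R\to\infty}\frac{\mathcal T_s(R)}{\log_k\ln R}\ge P .
$$

This is proved in Appendix D.

**Remark 2.** The coefficient $\bar\tau$ in (8) cannot be replaced by $\theta\bar\tau$ with a universal $\theta<1$. For an integer $N\ge2$, let $\tau_{11}(0)=P$ and let $1-\dot\tau_{11}$ be the multiple of $|\sin(\pi Nt/P)|^m$ that has mean one. Theorem 4 applies with $k=m+1$, and one can take $\bar\tau=P(1+1/N)$.

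**Remark 3.** Theorems 1 and 2 use the multiplication of $\mathbb O$ only to obtain (3). They hold equally for real-, complex-, quaternion- and Clifford-valued networks.

## 4. Examples

In this section all links share one delay. We call the delay *resonant* if some network (1) with this delay fails to converge in fixed time.

### 4.1. A bounded delay

Let the delay be $\tau_0+\zeta\sin t$ with $\tau_0\ge\zeta>0$, and take $\tau=\tau_0+\zeta$. If $\zeta<1$, there are no stalls and no resonance.

If $\zeta=1$, the stalls are the positive multiples of $2\pi$ and have order $3$. The stall $2\pi i$ looks back at $2\pi i-\tau_0$. For $1\le m\le2$, Corollary 3 gives
$$
\tau_0+\sin t\ \text{ is resonant}\iff\tau_0\in2\pi\mathbb Z .
$$
In that case, for the single neuron and the choices of $\mu$ and $s$ in Theorem 4, the settling time has exact order $\ln\ln R$. For $m>2$ there is no resonance.

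If $\zeta>1$, put $\alpha=\arccos(1/\zeta)$ and $\varrho=\sqrt{\zeta^2-1}$. Modulo $2\pi$, the stalls are $\pm\alpha$. They have order $2$ and look back at $\pm(\alpha-\varrho)-\tau_0$. An infinite chain exists exactly when one class is mapped to itself or the two classes are interchanged, that is, when
$$
\tau_0\equiv\pm\varrho\qquad\text{or}\qquad\tau_0\equiv2\alpha-\varrho\equiv\varrho-2\alpha\pmod{2\pi}.
$$
These are the resonant cases for $m=1$. Any exponent $m>1$ removes them.

### 4.2. An unbounded delay

Let the delay be $\tau(t)=\omega t+(1-\omega)\sin t$ with $1/5\le\omega<1$. It is nonnegative because $\sin t\ge-t/4$ for $t\ge0$. Here $h(t)=(1-\omega)(t-\sin t)$, and the stalls $2\pi i$ have order $3$.

An infinite chain exists exactly when, for some positive integer $i$, all the numbers $i(1-\omega)^{-j}$ are integers. This happens if and only if $(1-\omega)^{-1}$ is an integer. For $1\le m\le2$, therefore,
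$$
\text{the delay is resonant}\iff\omega\in\{\tfrac12,\tfrac23,\tfrac34,\dots\}.
$$
For $\omega=1/5$ there are finite chains of every length, through the times $2\pi\cdot4^J$. Nevertheless, every network converges in fixed time.

## 5. Conclusion

For Lipschitz activations and $C^1$ delays without an infinite chain of stalls, the adaptive controller of [2] converges in fixed time. For stalls of a common order we have determined exactly when this property fails. Even then, only a doubly logarithmic number of delay windows is needed. Delays that have an infinite chain, and whose stalls do not all share one finite order, are covered by Theorem 1 but are not classified here.

## Appendix A: Proof of Theorem 1

By (4), Gronwall's inequality and Lemma 1(a), we have $v\le V_*:=CR$ on $[t_*,\infty)$. We may assume $\ln V_*\ge2$.

Suppose that $v\le V(1+\kappa)$ on $[a,\infty)$, where $a\ge t_*$ and $V\ge1$. Put $\delta=V^{-m/(m+1)}$ and let $t\ge\Theta(a)-1+\delta$. On $[t-\delta,t]$ we have $h\ge a$, so $\dot v\le2LV(1+\kappa(t))$. By (5), the minimum of $v$ on this interval is at most $(\kappa(t)/(c\delta))^{1/m}$. Therefore
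$$
v(t)\le\big((c\delta)^{-1/m}+2LV\delta\big)(1+\kappa(t))=C_0V^{1/(m+1)}(1+\kappa(t)),\tag{10}
$$
where $C_0=c^{-1/m}+2L$. Define
$$
V_j=C_0^2V_*^{(m+1)^{-j}},\qquad\delta_j=V_j^{-m/(m+1)},\qquad a_0=t_*,\qquad a_{j+1}=\Theta(a_j)-1+\delta_j .
$$
Since $C_0V_j^{1/(m+1)}\le V_{j+1}$, induction with (10) gives $v\le V_j(1+\kappa)$ on $[a_j,\infty)$.

For $J=\lceil\log_{m+1}\ln V_*\rceil$ we have $V_J\le3C_0^2$. So Lemma 1(b) applies at the time $\Theta(a_J)$ with $A=3C_0^2$. The first assertion follows, because $a_J\le\Theta^J(t_*)$ and $J\le\log_{m+1}\ln R+C$.

If $\tau\le\bar\tau$, then $\Theta(t)\le t+\bar\tau+1$, and so $a_J\le t_*+J\bar\tau+\sum_{j<J}\delta_j$. From $\ln V_*>(m+1)^{J-1}$ we get
$$
\delta_j\le V_j^{-1/2}\le\exp\big(-\tfrac12(m+1)^{J-1-j}\big).
$$
The sum is thus bounded independently of $J$, which proves (8). ∎

## Appendix B: Proof of Theorem 2

Fix $s$. By Lemma 1(b), it suffices to find $T\ge t_*$ and $A$ such that
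$$
M(T)\le A(1+\kappa(T))^2\quad\text{for every solution.}\tag{11}
$$

**Case (i).** Call a pair $(p,t)$ with $t>t_*$ *tame* if there are a constant $C$ and a neighbourhood of $t$ on which every solution satisfies $v_p\le C(1+\kappa)$.

*Claim.* If $h(t)>t_*$ and $(p,t)$ is not tame, then for some $q$ the time $t$ is a stall of $(p,q)$ and $(q,h_{pq}(t))$ is not tame.

Suppose there is no such $q$. Choose $\delta>0$ so that $h>t_*$ on $W=[t-2\delta,t+2\delta]$ and, for each $q$, one of the following holds:

- $|\dot h_{pq}|$ has a positive lower bound on $W$;
- every solution satisfies $v_q\le C(1+\kappa)$ on $h_{pq}(W)$.

Let $|t'-t|\le\delta$. Then $h_{pq}$ maps $[t'-\delta,t']$ into $[t_*,t']$, and in both cases
$$
\int_{t'-\delta}^{t'}v_q\circ h_{pq}\le C(1+\kappa(t')).
$$
In the first case this follows from a change of variables and (6). In the second it follows because $\kappa$ is nondecreasing. By (3) and (6),
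$$
v_p(t')\le\frac1\delta\int_{t'-\delta}^{t'}v+L\int_{t'-\delta}^{t'}\Big(1+v+\sum_qv_q\circ h_{pq}\Big)\le C(1+\kappa(t')).
$$
So $(p,t)$ is tame, which proves the claim.

Put $T_0=\Theta(t_*)$, and suppose that non-tame pairs occur at arbitrarily late times. From each such pair, apply the claim repeatedly while the time exceeds $T_0$. The process stops, because the backward steps are bounded below on compact subsets of $(0,\infty)$. We obtain finite chains that start in $[t_*,T_0]$ and end arbitrarily late.

In these chains $h(t_j)\le t_{j-1}$, so $t_j\in[t_*,\Theta^j(T_0)]$. Their lengths are therefore unbounded. By a diagonal argument, choose a sequence of them with lengths tending to infinity along which, for each $j$, the index $p_j$ is eventually constant and $t_j$ converges. Since $h_{pq}$ and $\dot h_{pq}$ are continuous, the limit is an infinite chain. This contradicts (i).

Hence, for some $T_1>t_*$, all pairs with $t\ge T_1$ are tame. A finite cover of $[T_1,\Theta(T_1)]$ gives (11) with $T=\Theta(T_1)$.

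**Case (ii).** Put
$$
\Delta=\tfrac12\Big(1-\frac{k-1}m\Big)>0,\qquad\theta_0=\frac1m,\qquad\theta_{i+1}=\max\{0,\theta_i-\Delta\}.
$$
Then $\theta_{i+1}<1$ and $1-k\theta_i\ge\Delta-\theta_{i+1}$. Let $i_0$ be the first index with $\theta_{i_0}=0$. Set $a_i=\Theta^i(t_*)$, $T=a_{i_0+1}$ and $Q=(1+\kappa(T))^2$. We show by induction, for $i\le i_0$, that
$$
\int_Wv\le CQ|W|^{1-\theta_i}\quad\text{for every interval }W\subset[a_i,T].\tag{12}
$$
For $i=0$ this follows from (5) and Hölder's inequality.

Assume (12) for some $i<i_0$. Let $S$ be the finite set consisting of $a_{i+1}$, $T$ and all stalls between them. Let $b<b'$ be consecutive points of $S$.

Suppose $b$ is a stall of $(p,q)$ and $\rho$ is small. On $[b+\rho,b+2\rho]$ the map $h_{pq}$ is monotone with $|\dot h_{pq}|\ge\rho^{k-1}/C$. Its image is an interval in $[a_i,T]$ of length at most $C\rho^k$. By (12),
$$
\int_{b+\rho}^{b+2\rho}v\circ h_{pq}\le CQ\rho^{1-k}\rho^{k(1-\theta_i)}\le CQ\rho^{\Delta-\theta_{i+1}} .
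$$
The same estimate holds at $b'$. Away from the stalls of $(p,q)$, a change of variables and (6) bound the integral by $CQ$. Summing over dyadic values $\rho\ge x$, we get
$$
\int_{b+x}^{b'-x}v\circ h_{pq}\le CQx^{-\theta_{i+1}},\qquad0<x\le(b'-b)/3 .
$$

The other contributions to $|\dot y_p^\ell|$ in (3) have integral at most $CQ$, by (6) and the bounds $\kappa\le\kappa(T)$ and $\hat\kappa\le c_1T$. So each $y_p^\ell$ has total variation at most $CQx^{-\theta_{i+1}}$ on $[b+x,b'-x]$. By (6), $v\le CQ$ at some point of the middle third of $[b,b']$. Therefore
$$
v(t)\le CQ\operatorname{dist}(t,S)^{-\theta_{i+1}}\quad\text{on }[a_{i+1},T]\setminus S .
$$
Since $\theta_{i+1}<1$, integration gives (12) for $i+1$.

For $i=i_0$, (12) says that $v\le CQ$ on $[a_{i_0},T]$. This interval contains $[h(T),T]$, so (11) holds. ∎

## Appendix C: Proof of Theorem 3

**Step 1: The activations.** We construct unit octonions $u_j$, numbers $\beta_j\in(0,1]$ and odd activations such that, for all real $x$,
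$$
|g_{p_j}(xu_j)-\beta_jxu_{j+1}|\le1,\qquad g_q(xu_j)=0\quad(q\ne p_j).\tag{13}
$$
The direction of a pulse will then record how many links it has crossed. For $n=1$, take $g_1(w)=w$, $u_j=e_0$ and $\beta_j=1$. In general let
$$
u_j=\cos\Big(\frac1{j+1}\Big)\frac{e_0-e_1}{\sqrt2}+\sin\Big(\frac1{j+1}\Big)\frac{e_2-e_3}{\sqrt2}.
$$
Each $u_j$ has positive distance from $\{\pm u_i:i\ne j\}$. So there is a smooth odd function $\varphi_j$ on the unit sphere with $\varphi_j(u_j)=1$ and $\varphi_j(u_i)=0$ for $i\ne j$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and equal to $1$ on $[1,\infty)$. The map $G_j(w)=\chi(|w|)\,|w|\,\varphi_j(w/|w|)\,u_{j+1}$ is smooth and odd, and its derivative is bounded. Choose $\beta_j\in(0,1]$ with $\sum_j\beta_j\sup\|G_j'\|\le1$, and put
$$
g_q(w)=\Big(\sum_\ell w^\ell\Big)(e_0+\dots+e_7)+\sum_{j:\,p_j=q}\beta_jG_j(w).
$$
These maps are $C^1$ and odd, with partial derivatives in $[0,2]$. The coordinates of each $u_j$ sum to zero, so (13) holds.

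**Step 2: The cells.** After discarding initial terms and renumbering $p_j,t_j,u_j,\beta_j$, we may assume $t_0<s<t_1$. Fix $J\ge1$ and a time $T>t_J$ that is not a stall. Constants in this appendix may depend on $J$ and $T$, but not on the small parameter $\varepsilon>0$.

Build a tree whose root $(p_0,t_0)$ has generation $0$. A node $(q,t')$ of generation $j$ is *active* if $q=p_j$. Only active nodes have children. The children of $(q,t')$ are the pairs $(p,t)$ such that $t\in(s,T)$ is a stall of $(p,q)$ and $h_{pq}(t)=t'$. Equal pairs in different generations count as different nodes.

A node $(p,t)$ of generation $j+1$ has the unique parent $(p_j,h_{pp_j}(t))$. The tree is finite, because times increase along its branches and $[s,T]$ contains finitely many stalls.

Choose $D\ge2$ so that, at each stall occurring in the tree and for $0<|x|\le1/D$,
$$
D^{-1}|x|^{k-1}\le|\dot h_{pq}(t+x)|/k\le D|x|^{k-1}.\tag{14}
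$$
Then $h_{pq}$ maps each side of the stall monotonically to one side of its image, and $|h_{pq}(t+x)-h_{pq}(t)|$ lies between $|x|^k/D$ and $D|x|^k$.

Follow the right side of $t_J$ backwards along the chain. It arrives at a side $\sigma\in\{\pm1\}$ of $t_0$. Give the root the *cell* $X_0=t_0+\sigma[\varepsilon,2\varepsilon]$. If $X$ is a cell of an active node $(q,t')$ with child $(p,t)$, then the components of $h_{pq}^{-1}(X)$ near $t$ are cells of that child, with *parent cell* $X$.

For small $\varepsilon$, each cell is mapped monotonically onto its parent cell, and each node has at most one cell on each side. The number $N$ of non-root cells does not depend on $\varepsilon$. By the choice of $\sigma$, the chain carries cells $X_0,X_1,\dots,X_J$, each the parent of the next.

Put $\varepsilon_j=\varepsilon^{k^{-j}}$. Since $D^{2/k}\le D$, induction shows that the points of a cell of generation $j$ have distance between $\varepsilon_j/D$ and $D\varepsilon_j$ from the time of their node. Thus a cell $X$ of generation $j$ satisfies
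$$
|X|\le D\varepsilon_j,\qquad\text{and, if }j\ge1,\quad|\dot h_{pq}|\le E\varepsilon_{j-1}/\varepsilon_j\ \text{ on }X,\tag{15}
$$
where $E=kD^k$ and $(p,q)$ is the link leading to its parent.

For small $\varepsilon$, the non-root cells lie in $(s,T)$, and $X_0=h_{p_1p_0}(X_1)\subset[h(s),s)$. Moreover, the cells of any one neuron are pairwise disjoint. Indeed, two of them belong to different times, or to different scales $\varepsilon_j$, or to opposite sides of one node.

**Step 3: The pulses.** Fix $\eta\in(0,1]$ and put $H_j=\eta\,\varepsilon_j^{-1/(k-1)}$, so that $H_j=H_{j-1}\varepsilon_j$.

Divide $X_0$ into $N+1$ equal intervals. Let $\psi_i$ be a continuous function with values in $[0,1]$, supported in the $i$-th interval and equal to $1$ on its middle third. For $\xi$ on the boundary of $[-1,1]^{N+1}$, put $z_{X_0}=H_0\sum_i\xi_i\psi_i$. Take the history $w_{p_0}=z_{X_0}u_0$, with $w_p=0$ for $p\ne p_0$. On $[s,T]$, solve the equations of the first phase,
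$$
\dot w_p=-(1+\kappa)w_p+\sum_qg_q(w_q\circ h_{pq}),\qquad\dot\kappa=c_2\mu v^m,\qquad\kappa(s)=0.\tag{16}
$$
Step 5 will show that the true closed loop stays in this phase for as long as we need.

System (16) is locally Lipschitz and satisfies $\dot v\le LM$. Its solution therefore exists on $[s,T]$, is unique, and depends continuously on $\xi$. Since the $g_q$ are odd, $\kappa$ is an even function of $\xi$.

Let $X$ be a cell of neuron $p$ and generation $j\ge1$, with parent cell $X^-$. Using this $\kappa$, define the real function $z_X$ on $X$ by
$$
\dot z_X=-(1+\kappa)z_X+\beta_{j-1}\,z_{X^-}\circ h_{pp_{j-1}},\qquad z_X(\min X)=0.\tag{17}
$$
The $N$ numbers $z_X(\max X)$ are continuous odd functions of $\xi$. By Lemma 2 we can fix $\xi$ so that they all vanish. Each $z_X$ then extends continuously by zero outside $X$.

Since $\kappa\ge0$, (15) and (17) give $|z_X|\le D^jH_j$ in generation $j$. Because $k-1\ge m\ge1$, we obtain for $r\in\{1,m\}$
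$$
\int|z_X|^r\le D^{jr+1}\eta^r\varepsilon_j^{1-r/(k-1)}\le D^{jr+1}\eta .\tag{18}
$$

**Step 4: The gain stays bounded.** Let $Z_p=\sum_Xz_Xu_{j(X)}$, where $X$ runs over the cells of neuron $p$ and $j(X)$ is the generation of $X$. Consider the defect
$$
\Phi_p=\sum_qg_q(Z_q\circ h_{pq})-\dot Z_p-(1+\kappa)Z_p .
$$
The cells of each neuron are disjoint. So, by (13) and (17), $\Phi_p$ is a bounded function plus terms of the form $\beta_j(z_X\circ h_{pq})u_{j+1}$. Here $X$ is a cell of an active node $(q,t')$ of generation $j$, and the term is present only outside those cells of neuron $p$ whose parent is $X$.

The equation $h_{pq}(t)=t'$ has finitely many solutions in $[s,T]$. For small $\varepsilon$, the set $h_{pq}^{-1}(X)\cap[s,T]$ lies in small fixed neighbourhoods of them. Near a solution that is a stall of $(p,q)$, this set consists of the cells just excluded. Near any other solution, $|\dot h_{pq}|$ is bounded below, so the term has $L^1$ norm at most $C\int|z_X|$. By (18), $\int_s^T|\Phi_p|\le C$.

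The difference $w-Z$ vanishes on $[h(s),s]$ and satisfies
$$
\tfrac{d}{dt}(w_p-Z_p)=-(1+\kappa)(w_p-Z_p)+\sum_q\big[g_q(w_q\circ h_{pq})-g_q(Z_q\circ h_{pq})\big]+\Phi_p .
$$
Since $\kappa\ge0$, Gronwall's inequality gives $|w_p-Z_p|\le C$ on $[s,T]$. Together with (18), this yields $\int_s^Tv^m\le C$ and hence $\kappa(T)\le C$. For small $\varepsilon$ we therefore have
$$
(1+\kappa(T))D\varepsilon_J\le1.\tag{19}
$$

**Step 5: The last pulse is large.** Put
$$
\nu_j=\frac{(3E)^{-j}}{3(N+1)},\qquad\gamma_0=1,\qquad\gamma_j=\frac{\gamma_{j-1}\beta_{j-1}\nu_j}6.\tag{20}
$$
We claim that, for $j\le J$, the cell $X_j$ contains an interval of length $\nu_j\varepsilon_j$ on which $|z_{X_j}|\ge\gamma_jH_j$. For $j=0$ this holds because $|\xi_i|=1$ for some $i$.

Assume the claim for $j-1$. By (15), the preimage in $X_j$ of that interval contains an interval $W$ of length $3\nu_j\varepsilon_j$. Let $\Omega(t)=\exp\int_{\min X_j}^t(1+\kappa)$. By (19), $1\le\Omega\le3$ on $X_j$.

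By (17), the derivative of $\Omega z_{X_j}$ has constant sign on $W$ and modulus at least $\beta_{j-1}\gamma_{j-1}H_{j-1}$. So $\Omega z_{X_j}$ is monotone on $W$ and changes by at least $6\gamma_jH_j$ across the middle third. Its modulus is then at least $3\gamma_jH_j$ throughout one of the outer thirds. This proves the claim.

Now $H_J\to\infty$ as $\varepsilon\to0$, while $w-Z$ stays bounded. For small $\varepsilon$ there is therefore a time $t^\sharp\in X_J$ with $t^\sharp\ge t_J-1$ and
$$
v(t^\sharp)>\exp(LT).\tag{21}
$$
If $M(t)\le1$ at some $t\in[s,t^\sharp]$, then $\dot v\le LM$ would give $v(t^\sharp)\le\exp(LT)$. Hence $M>1$ throughout $[s,t^\sharp]$. On this interval the solution of (16), with $\hat\kappa=0$, solves the closed loop (9), (2).

Consequently $\sup_R\mathcal T_s(R)\ge t_J-1$. The network does not depend on $J$, and $t_J\to\infty$. ∎

## Appendix D: Proof of Theorem 4

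Number the points of $t_1+P\mathbb Z$ so that $t_j=t_0+jP$ and $t_0<s<t_1$. They form an infinite chain. We repeat Appendix C with $T=t_J+P/2$, $u_j=e_0$ and $\beta_j=1$. Constants are now independent of $J$.

By periodicity, $D$ and $E$ can be chosen independently of $J$, and Step 2 needs only that $\varepsilon_J$ lies below a fixed constant. Since $h_{11}$ is strictly increasing, the cells are exactly $X_0,\dots,X_J$, so $N=J$, and these cells have no other preimages in $[s,T]$. As $g_1$ is linear, $\Phi_1=0$ and $w=Z$ on $[s,T]$.

By (18),
$$
\kappa(T)\le C\mu(T)JD^{Jm+1}\eta .
$$
Since $\mu$ grows at most exponentially, the choice $\eta=\exp(-C_1J)$ with $C_1$ large gives $\kappa(T)\le1$. Take $\varepsilon=\exp(-J^3k^J)$. Then $\varepsilon_J=\exp(-J^3)$, and (19) holds for large $J$.

By (20), $\gamma_J\ge\exp(-CJ^2)$. Hence
$$
\gamma_JH_J\ge\exp\Big(\frac{J^3}{k-1}-CJ^2\Big).
$$
Since $T\le CJ$, (21) holds for large $J$. The history has size at most $CH_0\le C/\varepsilon$. Therefore
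$$
\mathcal T_s\big(C\exp(J^3k^J)\big)\ge t_0+JP-1 .
$$
Given a large $R$, take the largest $J$ with $C\exp(J^3k^J)\le R$. Then $J=(1-o(1))\log_k\ln R$, and the theorem follows because $\mathcal T_s$ is nondecreasing. ∎
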